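# A Sharp Separation Principle for Safety of Nonlinear Systems in Normal Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much sensor noise can be tolerated when a safe state-feedback controller is run on a state estimate. We construct observers whose estimate stays within $\epsilon$ of the state and is itself a trajectory of the plant, up to an added disturbance of size $\eta$. Every state-feedback controller that is safe with these two margins is then safe in estimate feedback. We find the exact order of the tolerable noise for Lipschitz plants in a normal form, with a full-rank disturbance gain, a Euclidean disturbance bound, and an initial state known to within the noise. Let $k$ be the length of the longest integrator chain from disturbance to output. For small $\epsilon$ and $\epsilon\le\eta\le1$, such observers exist up to noise of order $\epsilon^k\sqrt\eta$ if at least two chains have length $k$, and $\epsilon^k$ otherwise.

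We then compare two architectures on a planar chain of $k$ integrators with spare control authority $\eta$, whose last state must stay below $\epsilon$ in norm. A barrier condition on our estimate tolerates noise of order $\epsilon^k\eta^{1/2}$, and no causal controller does better. Requiring a common safe input over every error set tolerates only order $\epsilon^k\eta^{k/2}$, even with the best observer and barrier function.

## I. Introduction

Control Barrier Functions (CBFs) [2] and their robust variants [3] certify safety when the state is known. A deployed controller sees only an estimate, and the certificate need not survive the substitution. One would like a separation principle: design the safe controller for state feedback with a small margin, design the observer without reference to that controller, and connect the two. The central question is how large the margin must be.

Agrawal and Panagou [1] proposed two interconnections. Their Approach 1 imposes a barrier condition on the estimate. Their Approach 2, like Measurement-Robust CBFs [4], asks for one input that is safe for every state in an error set. With bounded inputs, the feasibility of either condition is an assumption, and [1] leaves open what determines which is less conservative. Later work computes common inputs by duality [5], restores feasibility for single-input systems with unbounded input [6], and guarantees feasibility under input bounds using a backup controller, without process disturbances [7]. These methods do not determine the largest tolerable noise.

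Several classical ideas bear on the problem. High-gain observers give a separation principle for stabilization [8], and estimate a chain of $k$ integrators with error of order $\bar v^{1/k}$ under noise of size $\bar v$ [9]. Tube methods treat the observer's innovation as a disturbance [10]. Control with a guide [11] and its regularized form [12] steer a copy of the plant towards an estimate using admissible disturbances. We use this architecture. Its standard analysis turns an estimation error $M$ into a margin $M^{1/2}$, which here is $\bar v^{1/(2k)}$. For a single integrator, Rote [13] and Klein and Suri [14] found the sharp cost of position errors in pursuit. Their analysis essentially contains the single-integrator case of our trade-off, and our converse builds on their two-path evasion strategy.

The primary contribution of this paper is a separation principle with matching upper and lower bounds, for Lipschitz plants and small margins. With equal margins $\epsilon=\eta$, the results read as follows.

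- Any observer with error $M$ can be corrected so that margins of order $M^{2/3}$ suffice for every safe state-feedback controller (Theorem 1).
- For plants in the normal form (8), initialized to within the noise, an explicit observer needs only $\bar v^{2/(2k+1)}$. It needs only $\bar v^{1/k}$ if the longest chain is unique, or if the disturbance has a constant gain and a polytopic bound (Theorem 2).
- With a full-rank gain and a Euclidean bound, these orders are optimal for each such plant among all observers with the trajectory property (Theorem 3).

Theorem 4 answers the question of [1], up to constants, for input-constrained planar integrator chains. There, Approach 1 is optimal among all causal controllers, and Approach 2 loses a factor $\eta^{(k-1)/2}$ in tolerable noise. The proof uses conservation of phase-space volume to cover all barrier functions at once.

## II. Preliminaries and Background

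*Notation:* $\mathbb B$ is the closed Euclidean unit ball, $\operatorname{proj}_K$ is the projection onto a convex set $K$, $a_+=\max(a,0)$, and $G^\dagger$ is the pseudoinverse. The constant $C$, which may change from line to line, and the constants in $O(\cdot)$ and $\asymp$ depend only on the plant, including the sets $\mathcal X,\mathcal U,\mathcal D$. "Small" means below a positive constant of this kind. Differential relations hold almost everywhere.

*1) System:* Consider
$$\dot x=F(x,u,d):=f(x)+g(x)u+g_d(x)d,\qquad y=c(x)+v,\tag{1}$$
with $x\in\mathbb R^n$ and measurable signals $u(t)\in\mathcal U$, $d(t)\in\mathcal D$ and $\|v(t)\|\le\bar v$.

**Assumption 1.** The maps $f,g,g_d,c$ are globally Lipschitz and $\mathcal U$ is compact. The set $\mathcal D\subset\bar d\,\mathbb B$ is compact, convex and contains $0$. An open operating region $\mathcal X$ is given, and either $\mathcal X$ is bounded or $g_d$ is constant.

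This assumption holds throughout. Let $L$ be a Lipschitz constant of $F(\cdot,u,d)$ for all $u\in\mathcal U$ and $d\in\mathcal D$.

*2) Safety:* A controller is any causal map from measurements to inputs. A *run* is a solution of the closed loop. Controllers are assumed well posed, in that every run can be continued under any admissible future $d$ and $v$. Given a closed set $\mathcal S\subset\mathcal X$, a controller is *safe* from a set of initial conditions if every run from them stays in $\mathcal S$.

*3) Control Barrier Functions:* A *barrier function* is a continuously differentiable $h$ such that $\mathcal C=\{h\ge0\}$ is a nonempty subset of $\mathcal S$ and $\nabla h\ne0$ where $h=0$. For a class $\mathcal K$ function $\alpha$, the robust CBF inequality is
$$L_fh(x)+L_gh(x)u+\min_{d\in\mathcal D}L_{g_d}h(x)d\ \ge\ -\alpha(h(x)).\tag{2}$$

**Definition 1.** A *Bounded-Error (BE) observer* can be initialized at any state and, for every input, causally reports a set $\mathcal P$ containing $x(t)$. A *common-input design* is a BE observer and a barrier function such that, for every set $\mathcal P$ the observer can report, some $u\in\mathcal U$ satisfies (2) at all $x\in\mathcal P\cap\mathcal C$.

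This is the condition of Approach 2 [1, Thm. 2], with $\mathcal C$ allowed to be smaller than $\mathcal S$ and the observer allowed any dimension. The tunable inequality of [1] agrees with (2) on $\partial\mathcal C$, which is all that our impossibility proof uses.

**Problem 1.** Find an observer under which every state-feedback controller that is safe with given margins remains safe. Determine the tolerable noise, and compare it with that of common-input designs.

## III. Main Results

Throughout, $\epsilon>0$ is small and $\epsilon\le\eta\le1$.

### A. Separation

**Definition 2.** A causal map from $(u,y)$ to an absolutely continuous signal $\hat x$ is an *$(\epsilon,\eta)$-Trajectory-Consistent (TC) observer* if, for all admissible $u,d,v$ and as long as $x$ remains in $\mathcal X$,
$$\|x-\hat x\|\le\epsilon,\qquad \dot{\hat x}\in F(\hat x,u,\mathcal D)+\eta\mathbb B.\tag{3}$$

**Proposition 1.** Let $\pi$ be any causal state-feedback controller. Suppose every solution of $\dot\xi\in F(\xi,u,\mathcal D)+\eta\mathbb B$ under $\pi$ with $\xi(0)\in\hat{\mathcal X}_0$ satisfies $\xi(t)+\epsilon\mathbb B\subset\mathcal S$ for all $t$. Then $\pi$, applied to the estimate of an $(\epsilon,\eta)$-TC observer, is safe from $x(0)\in\mathcal X$, $\hat x(0)\in\hat{\mathcal X}_0$.

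*Proof.* Until $x$ first leaves $\mathcal X$, the estimate is such a solution $\xi$, so $x\in\mathcal S$. Since $\mathcal S$ is closed and lies in the open set $\mathcal X$, there is no first exit. ∎

*Remark 1.* The controller may be discontinuous, hybrid or predictive, and $\mathcal S$ need not be smooth or convex. Suppose in particular that $\mathcal C+\epsilon\mathbb B\subset\mathcal S$, and that (2) remains feasible on $\mathcal C$ after subtracting $\eta\|\nabla h\|$ from its left side. Then the same inputs satisfy $\frac d{dt}h(\hat x)\ge-\alpha(h(\hat x))$. Thus the constraint of Approach 1 inherits its feasibility from state feedback.

It remains to decide when TC observers exist.

### B. Correcting a Bounded-Error Observer

Let $z$ be a preliminary estimate. For $0<r\le\sigma\le1$, define the *correction stage*
$$\dot{\hat x}=F(\hat x,u,\hat d)+\lambda(z-\hat x),\qquad \hat x(0)=z(0),\qquad\lambda=3L+\sigma/r,\tag{4}$$
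where $\hat d\in\mathcal D$ is to be chosen. We compare $\hat x$ with an absolutely continuous reference $\xi$ which satisfies, for a constant $\kappa$ and some $\tilde d(t)\in\mathcal D$,
$$\|\xi-x\|\le\kappa r,\qquad\|\xi-z\|\le\kappa r,\qquad\|\dot\xi-F(\xi,u,\tilde d)\|\le\kappa r.\tag{5}$$
The observer does not know $\xi$ or $\tilde d$.

Our Lyapunov function is the distance from the error to a convex set. Let $\mathcal L$ be either $g_d(\hat x)\mathcal D$ or a fixed compact convex set containing $0$, and put
$$e=\xi-\hat x,\qquad q=e-\operatorname{proj}_{r\mathcal L}(e),\qquad\rho=\|q\|.$$

**Lemma 1.** Suppose that on $[0,T]$ we have $x\in\mathcal X$, the bounds (5), and
$$\langle q,g_d(\hat x)(\tilde d-\hat d)\rangle\le2L\rho^2+\kappa'\sigma(r+\rho).\tag{6}$$
If $r$ is small, then $\|x-\hat x\|\le Cr$ and $\|\lambda(z-\hat x)\|\le C\sigma$ on $[0,T]$. The constants may depend on $\kappa$, $\kappa'$ and the choice of $\mathcal L$, but not on $r,\sigma,T$.

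*Proof.* Work on the initial interval where $\|e\|\le1$. There $\mathcal L$ is bounded, so $\|e\|\le\rho+Cr$. Note also that $\lambda r\le C\sigma$.

The set $\mathcal L$ moves only if $g_d$ is not constant. In that case $\mathcal X$ is bounded, and $g_d(\hat x)$ changes at rate at most $C(1+\lambda\rho)$. The function $\rho$ is absolutely continuous. Holding the minimizer in its definition fixed gives
$$\tfrac12\tfrac d{dt}\rho^2\le\langle q,\dot e\rangle+Cr\rho(1+\lambda\rho).$$
By (4) and (5),
$$\dot e=F(\xi,u,\tilde d)-F(\hat x,u,\tilde d)+g_d(\hat x)(\tilde d-\hat d)-\lambda e+O(\sigma).$$
Since $0\in\mathcal L$, we have $\langle q,e\rangle\ge\rho^2$. Together with (6), this gives
$$\tfrac12\tfrac d{dt}\rho^2\le-(\sigma/r)\rho^2+C\sigma\rho^2+C\sigma(r+\rho).$$
For small $r$, the right side is negative whenever $\rho$ exceeds a fixed multiple of $r$. As $\rho(0)\le\kappa r$, we obtain $\|e\|\le Cr<1$, so the interval is all of $[0,T]$. Both claims now follow from (5). ∎

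The main choice of $\hat d$ is
$$\hat d=\arg\min_{d\in\mathcal D}\ \|z-\hat x-r\,g_d(\hat x)d\|^2+r^2\sigma\|d\|^2.\tag{7}$$
It is locally Lipschitz in $(z,\hat x)$, because the feasible set is fixed and the cost is uniformly strongly convex with a locally Lipschitz gradient. With this choice, the error in $z$ enters (6) only quadratically.

**Lemma 2.** If $\|z-\xi\|\le\kappa r\sqrt\sigma$, then (7) satisfies (6) with $\mathcal L=g_d(\hat x)\mathcal D$ and $\kappa'=(\kappa^2+\bar d^2)/4$.

*Proof.* Write $\Gamma=g_d(\hat x)$, $\nu=z-\xi$ and $q=e-r\Gamma d^*$ with $d^*\in\mathcal D$. Put $a=r\Gamma(d^*-\hat d)$. The residual in (7) is $q+a+\nu$. First-order optimality of $\hat d$, tested at $d^*$, gives
$$\langle q+a+\nu,a\rangle\le r^2\sigma\langle\hat d,d^*-\hat d\rangle\le r^2\sigma\bar d^2/4.$$
Since $-\|a\|^2-\langle\nu,a\rangle\le\|\nu\|^2/4$, we get $\langle q,a\rangle\le\kappa'r^2\sigma$. The projection inequality gives $\langle q,\Gamma(\tilde d-d^*)\rangle\le0$. Hence $\langle q,\Gamma(\tilde d-\hat d)\rangle\le\langle q,a\rangle/r\le\kappa'r\sigma$. ∎

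**Theorem 1.** Suppose an observer provides $z$ with $\|z-x\|\le M$ while $x$ remains in $\mathcal X$. Then (4), with a locally Lipschitz choice of $\hat d$, is an $(\epsilon,\eta)$-TC observer if either

(a) $M\le\epsilon\sqrt\eta/C$; or

(b) $M\le\epsilon/C$, the gain $g_d$ is constant, and $\mathcal D$ is a polytope.

*Proof.* Take $\xi=x$ and $\tilde d=d$. For (a), apply Lemmas 1 and 2 with $\kappa=1$, $r=\epsilon/C$ and $\sigma=\eta/C$. They require only $M\le r\sqrt\sigma$.

For (b), let $\mathcal L=g_d\mathcal D$. This polytope has finitely many faces, counting $\mathcal L$ itself. By compactness there is $\delta_0\in(0,1]$ such that any faces that all lie within distance $\delta_0$ of one point of $\mathcal L$ have a common vertex. For each vertex $a=g_dd_a$, with $d_a\in\mathcal D$, and each $P\in\mathcal L$, set
$$\omega_a(P)=\prod_{\text{faces }H\not\ni a}(\operatorname{dist}(P,H)-\delta_0)_+.$$
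Some weight is positive at every $P$. Define $\hat d=\sum_a\omega_ad_a/\sum_a\omega_a$, evaluated at $P=\operatorname{proj}_{\mathcal L}((z-\hat x)/r)$.

The point $\operatorname{proj}_{\mathcal L}(e/r)$ lies in the face $H$ on which $\langle q,\cdot\rangle$ is maximal. If $M\le\delta_0r$, then $P$ is within $\delta_0$ of this point, so all vertices outside $H$ have zero weight. Thus $g_d\hat d\in H$, and the left side of (6) is nonpositive. Apply Lemma 1 with $r=\sigma=\epsilon/C$. ∎

### C. A Co-Designed Observer

More noise can be tolerated if $z$ is designed for the correction stage.

**Assumption 2.** The state splits as $x=(x^0,x^1,\dots,x^p)$, where $x^i\in\mathbb R^{k_i}$ and $k=k_1\ge\dots\ge k_p\ge1$, and
$$\begin{aligned}\dot x^0&=A_0x^0+\psi^0(c(x),u),\\ \dot x^i_j&=x^i_{j+1}+\psi^i_j(c(x),u),\qquad j<k_i,\\ \dot x^i_{k_i}&=\phi_i(x,u)+G_i(x)d,\\ c(x)&=(x^1_1,\dots,x^p_1,c_0(x^0)).\end{aligned}\tag{8}$$
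The matrix $A_0$ is Hurwitz, and the block $x^0$ may be absent. The maps $\psi,\phi$ are affine in $u$ and globally Lipschitz in their first argument, uniformly over $\mathcal U$.

Write $G$ for the matrix with rows $G_i$, and $\chi=(x^1_{k_1},\dots,x^p_{k_p})$ for the *top coordinates*.

The first stage is a high-gain observer with time constant $\tau$, followed by first-order lags:
$$\begin{aligned}\dot s^0&=A_0s^0+\psi^0(y,u),\qquad\theta^i_0=(y_i-s^i_1)/\tau^{k_i},\\ \dot s^i_j&=s^i_{j+1}+\psi^i_j(y,u)+\tbinom{k_i}{j}\tau^{k_i-j}\theta^i_0,\qquad j<k_i,\\ \dot s^i_{k_i}&=\phi_i(s,u)+\theta^i_0,\\ \tau\dot\theta^i_l&=\theta^i_{l-1}-\theta^i_l,\qquad\theta^i_l(0)=0,\qquad1\le l\le k-k_i.\end{aligned}\tag{9}$$
Let $z$ equal $s$, except that $z^i_{k_i}=s^i_{k_i}-\tau\sum_{l\ge1}\theta^i_l$. Put $\hat b_i=\theta^i_{k-k_i}$. The lags make every chain average the disturbance with the same nonnegative kernel, so that the average remains in $\mathcal D$.

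**Lemma 3.** Let Assumption 2 hold, with $\tau$ small, $\bar v\le\tau^k$ and $\|s(0)-x(0)\|\le\bar v$. While $x$ remains in $\mathcal X$, there are $\xi$ and $\tilde d(t)\in\mathcal D$ such that
$$\begin{aligned}\|\xi-x\|&\le C\tau,&\|\dot\xi-F(\xi,u,\tilde d)\|&\le C\tau,\\ \|z-\xi\|&\le C\tau(\tau+\bar v/\tau^k),\quad&|\hat b_i-G_i(z)\tilde d|&\le C(\tau+\bar v/\tau^{k_i}).\end{aligned}\tag{10}$$

*Proof.* *First, we bound the error.* Since $A_0$ is Hurwitz, $\|x^0-s^0\|\le C\bar v$. Let $Z^i\in\mathbb R^k$ have entries $(x^i_j-s^i_j)/\tau^{k_i-j+1}$ for $j\le k_i$, followed by $\theta^i_1,\dots,\theta^i_{k-k_i}$. With $b_i=G_i(x)d$, we have $\theta^i_0=Z^i_1+v_i/\tau^{k_i}$ and
$$\tau\dot Z^i=A_iZ^i+B_ib_i+\Delta_i,\qquad\|\Delta_i\|\le C(\bar v/\tau^{k_i}+\tau\|Z\|).$$
Here $B_i$ is the $k_i$-th coordinate vector, and $A_i$ is a fixed matrix whose only eigenvalue is $-1$. Also $\|Z^i(0)\|\le C\bar v/\tau^{k_i}$, and $b_i$ is bounded. On any finite interval we get $\sup\|Z\|\le C(1+\tau\sup\|Z\|)$, so $\|Z\|\le C$ for small $\tau$.

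Let $\bar Z^i$ solve the same equation with $\Delta_i=0$ and zero initial state. Then
$$\|Z^i-\bar Z^i\|\le C(\tau+\bar v/\tau^{k_i}).$$

*Second, we identify the averaged disturbance.* In the system for $\bar Z^i$, the response of $\hat b_i$ to $b_i$ is that of $k$ identical lags. It is therefore $\gamma*b_i$, where
$$\gamma(t)=\frac{t^{k-1}e^{-t/\tau}}{\tau^k(k-1)!}.$$
This kernel is nonnegative, with mass $1$ and mean $k\tau$. Extend $d$ by zero to negative times and put $\tilde d=\gamma*d$. By convexity, $\tilde d\in\mathcal D$. Assumption 1 makes $G(x(t))$ Lipschitz in $t$, so
$$\gamma*b_i=G_i(x)\tilde d+O(\tau).$$
Since $\|z-x\|\le C\tau$, the last bound in (10) follows.

*Finally, we construct $\xi$.* Observe that $z^i_{k_i}=x^i_{k_i}-\tau\sum_{j\ge k_i}Z^i_j$. Define $\xi^i_{k_i}$ by the same formula with $\bar Z$ in place of $Z$, and let $\xi=s$ in the other coordinates. This gives the bounds on $\xi-x$ and $z-\xi$. The equations for $\bar Z^i_j$ with $j\ge k_i$ telescope, so
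$$\dot\xi^i_{k_i}=\phi_i(x,u)+\gamma*b_i=\phi_i(\xi,u)+G_i(\xi)\tilde d+O(\tau).$$
In the other coordinates, the injection terms of (9), as well as $s-\xi$ and $y-c(\xi)$, are $O(\tau)$. This proves the remaining bound. ∎

**Theorem 2.** Let Assumption 2 hold, and let $x(0)$ be known to within $\bar v$. Then (9) and (4) form a finite-dimensional, locally Lipschitz $(\epsilon,\eta)$-TC observer in each of the following cases:

(a) $\bar v\le\epsilon^k\sqrt\eta/C$;

(b) $\bar v\le\epsilon^k/C$, the gain $g_d$ is constant, and $\mathcal D$ is a polytope;

(c) $\bar v\le\epsilon^k/C$, and only one chain has length $k$.

*Proof.* (a) Take $\tau=r$. If $\bar v\le r^k\sqrt\sigma$, then (10) gives (5) and $\|z-\xi\|\le Cr\sqrt\sigma$. Use (7), and apply Lemmas 1 and 2 with $r=\epsilon/C$ and $\sigma=\eta/C$.

(b) With $\tau=\epsilon/C$, Lemma 3 provides the estimate required by Theorem 1(b).

(c) Take $\tau=r=\sigma$ and $\bar v\le r^k$. Since $k_i<k$ for $i\ge2$, Lemma 3 provides $\kappa$ such that (5) holds and $|\hat b_i-G_i(z)\tilde d|\le\kappa r$ for $i\ge2$. Let $\mathbf m$ be the coordinate vector of $x^1_k$, and let $\varsigma$ be $\langle\mathbf m,z-\hat x\rangle/r$ clipped to $[-1,1]$. Choose
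$$\hat d=\arg\min_{d\in\mathcal D}\ \frac1{r^2}\sum_{i\ge2}\big(|G_i(z)d-\hat b_i|-\kappa r\big)_+^2-\varsigma\,G_1(z)d+r\|d\|^2.\tag{11}$$
This is locally Lipschitz for the same reason as (7).

The first term of the cost vanishes at $\tilde d$. Comparing the costs of $\hat d$ and $\tilde d$ shows that this term is $O(1)$ at $\hat d$, and gives
$$\varsigma\,G_1(z)(\tilde d-\hat d)\le r\bar d^2,\qquad|G_i(z)(\tilde d-\hat d)|\le Cr\quad(i\ge2).$$
Let $\mathcal L=[-\kappa-1,\kappa+1]\,\mathbf m$. If $\langle\mathbf m,q\rangle\ne0$, then $|\langle\mathbf m,e\rangle|>(\kappa+1)r$, and so $\varsigma=\operatorname{sign}\langle\mathbf m,q\rangle$. In every case, therefore,
$$\langle q,g_d(z)(\tilde d-\hat d)\rangle\le Cr\rho.$$
Replacing $g_d(z)$ by $g_d(\hat x)$ adds at most $2L\rho\|z-\hat x\|\le2L\rho^2+Cr\rho$. Thus (6) holds, and Lemma 1 applies with $r=\epsilon/C$. ∎

### D. Converse

**Theorem 3.** Let Assumption 2 hold, and let $G(x_0)$ have full row rank at some $x_0\in\mathcal X$. Suppose an $(\epsilon,\eta)$-TC observer exists for the exactly known initial state $x_0$. It may have unlimited memory.

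(a) If $0\in\operatorname{int}\mathcal D$, then $\bar v\le C\epsilon^k$.

(b) If $\mathcal D=\bar d\,\mathbb B$ with $\bar d>0$, and at least two chains have length $k$, then $\bar v\le C\epsilon^k\sqrt\eta$.

The next two lemmas use Assumption 2 and the rank condition. Fix a closed ball $\mathcal N\subset\mathcal X$ about $x_0$ on which $G$ has full row rank. Fix $t^*>0$ so that all trajectories from $x_0$ stay in the concentric ball of half the radius during $[0,t^*]$.

**Lemma 4.** Let $x^+$ be a trajectory from $x_0$ whose disturbance is a constant $d^+$ on $[t_0,t_0+T]\subset[0,t^*]$, with $T$ small. Let $\beta\in\mathbb R^p$ satisfy $\|\beta\|\le1$, and $\beta_i=0$ whenever $k_i<k$. Then (8) has a solution $x^-$ with the same input, equal to $x^+$ up to $t_0$, such that on $[t_0,t_0+T]$
$$\begin{aligned}\chi^+-\chi^-&=(t-t_0)\beta,&\|c(x^+)-c(x^-)\|&\le CT^k\|\beta\|,\\ \|x^+-x^-\|&\le CT\|\beta\|,\quad&\|d^--d^++G^\dagger(x^+(t_0))\beta\|&\le CT\|\beta\|.\end{aligned}\tag{12}$$
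Its disturbance $d^-$ is not asserted to lie in $\mathcal D$.

*Proof.* Prescribe $\chi^-$ by the first equality and solve (8) for the other coordinates, whose equations do not contain $d$. Let $m$ be the maximum of $\|c(x^+)-c(x^-)\|$ on the interval. The difference in $x^0$ is at most $CTm$. By downward induction on $j$, the difference in $x^i_j$ is at most $|\beta_i|T^{k_i-j+1}+CTm$. Hence $m\le CT^k\|\beta\|+CTm$. For small $T$ this proves the output and state bounds, and shows $x^-\in\mathcal N$.

The top equations of (8) hold with
$$d^-=d^++G^\dagger(x^-)\big[\phi(x^+,u)-\phi(x^-,u)+(G(x^+)-G(x^-))d^+-\beta\big].$$
The last bound follows because $G^\dagger$ is Lipschitz on $\mathcal N$. ∎

Suppose $d^-\in\mathcal D$ and $CT^k\|\beta\|\le\bar v$. After $t_0$, give $x^+$ zero noise and give $x^-$ the noise $c(x^+)-c(x^-)$. The measurements then coincide. So if $x^+$ is a run of a controller, $x^-$ is also a run. We call the two *indistinguishable*.

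**Lemma 5.** Fix a controller and a causal function $\zeta$ of the measurements. Suppose $e=\chi-\zeta$ satisfies $\|e\|\le\epsilon$ on $[0,t^*]$ in every run from $x_0$.

(a) If $0\in\operatorname{int}\mathcal D$, then $\bar v\le C\epsilon^k$.

(b) Suppose $\mathcal D=\bar d\,\mathbb B$ with $\bar d>0$, and $k_2=k$. Suppose also that in every run $e$ is absolutely continuous and
$$\dot e\in G(x)(d+\mathcal D)+(L+1)\eta\mathbb B.\tag{13}$$
Then $\bar v\le C\epsilon^k\sqrt\eta$.

If $y$ is replaced by a measurement of the whole state with arbitrary error of size at most $M$, the conclusions hold with $M,\epsilon$ in place of $\bar v,\epsilon^k$.

*Proof.* (a) In Lemma 4 take $t_0=0$, $d^+=0$ and $\beta=(\beta_0,0,\dots,0)$, where the constant $\beta_0>0$ is small enough that $d^-\in\mathcal D$. Let $T=3\epsilon/\beta_0$. Indistinguishable runs would have $\|e^+(T)-e^-(T)\|=3\epsilon$, which is impossible. Hence $\bar v\le C\epsilon^k$.

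(b) By (a), we may assume that $\eta$ is small. Rescale $G$ so that $\bar d=1$.

*First, we reduce to a planar error.* Apply Gram–Schmidt to the first two columns of $G^\dagger(x)$, and use the resulting vectors as the rows of $R(x)$. Then $R$ is Lipschitz on $\mathcal N$, $RR^T=I_2$ and $RG^\dagger G=R$. Only the first two rows of $GR^T$ are nonzero. By (13) and $\epsilon\le\eta$, the signal $E=R(x)G^\dagger(x)e\in\mathbb R^2$ satisfies, for some $C_1\ge1$,
$$\|E\|\le C_1\epsilon,\qquad\dot E\in R(x)d+(1+C_1\eta)\mathbb B.\tag{14}$$

*Second, we increase $\|E\|$ in one round.* Put $T=16C_1\epsilon$ and $a=\sqrt{K\eta}$, where the constant $K\ge1$ is fixed below. Given a run up to $t_0$, write $E(t_0)=\rho\mathbf n$, with $\rho\ge0$ and $\mathbf n,\mathbf n^\perp$ orthonormal. Let $R_0=R(x(t_0))$, and apply Lemma 4 with
$$\omega^\pm=(1-a^2)\mathbf n\pm a\mathbf n^\perp,\qquad d^+=R_0^T\omega^+,\qquad\beta=G(x(t_0))R_0^T(\omega^+-\omega^-).$$
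Then $\|\beta\|\le Ca$ and $\|d^--R_0^T\omega^-\|\le CTa$. For small $\eta$ we have $\|\omega^\pm\|\le1-a^2/4$. Also $CTa\le a^2/4$, because $T/a\le16C_1\sqrt\eta$. So both disturbances are admissible.

Suppose $\bar v\ge CT^ka$, with $C$ large enough that the two runs are indistinguishable. During the round, $R(x^\pm)d^\pm=\omega^\pm+O(T)$. At its end, (14) and (12) give
$$\langle\mathbf n,E^\pm\rangle\ge\rho-T(a^2+C_2\eta),\qquad E^+-E^-=2aT\mathbf n^\perp+O(aT^2),$$
with constants independent of $K$. The second relation uses $e^+-e^-=T\beta$ and $\|e^\pm\|\le T$.

One of the two runs therefore has $|\langle\mathbf n^\perp,E\rangle|\ge aT/2$. Since $\rho\le T/16$, this run satisfies, for $K\ge2C_2$,
$$\|E(t_0+T)\|^2\ge\rho^2-2\rho T(a^2+C_2\eta)+\frac{a^2T^2}4\ge\rho^2+\frac{K\eta T^2}{16}.$$

*Finally, we iterate.* Continue from the selected run. At least $t^*/(2T)$ rounds fit in $[0,t^*]$, and after them
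$$\|E\|^2\ge t^*KC_1\epsilon\eta/2.$$
For $K>2C_1/t^*$ this contradicts (14). Hence $\bar v<CT^ka$, which is the claim.

For a full-state measurement, use the state bound of (12) in place of the output bound. ∎

*Proof of Theorem 3.* Use a constant input, and let $\zeta$ be the top coordinates of $\hat x$. By (3), $\|e\|\le\epsilon$. When $\mathcal D$ is a ball, (3) and the Lipschitz bound on $F$ also give (13). Apply Lemma 5. ∎

*Remark 2.* In the setting of Theorem 3(b), an observer with the best possible order of error, $\epsilon\asymp\bar v^{1/k}$, must have $\eta$ bounded away from zero. The observer of Theorem 2(a) reduces $\eta$ by being slower and less accurate, with $\tau\asymp(\bar v/\sqrt\eta)^{1/k}$ at the threshold.

### E. Approach 1 versus Approach 2

Theorem 3 concerns observers that serve all controllers at once. We now bound arbitrary controllers, and all common-input designs, for the system
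$$\begin{gathered}\dot x_j=x_{j+1}\ \ (j<k),\qquad\dot x_k=u+d,\qquad y=x_1+v,\qquad x_j\in\mathbb R^2,\\ \|d\|\le1,\qquad\|u\|\le1+\eta,\qquad\mathcal S=\{\|x_k\|\le\epsilon\}.\end{gathered}\tag{15}$$
For $k=2$ this is a vehicle with a position sensor that must respect a speed limit in wind. We take $\mathcal X=\mathbb R^{2k}$. Since $\mathcal U\subset2\mathbb B$, all constants depend only on $k$.

**Theorem 4.** For (15), with $\epsilon$ small and $\epsilon\le\eta\le1$, the supremum of the tolerable noise levels has the following order.

(a) Over all causal controllers safe from $x(0)=0$, it is $\epsilon^k\eta^{1/2}$. A barrier condition on the estimate of Theorem 2(a) attains this order.

(b) Over all common-input designs, it is $\epsilon^k\eta^{k/2}$.

(c) It is also $\epsilon^k\eta^{k/2}$ over all pairs consisting of a BE observer with an error radius $M$ and a causal controller that is safe from $x(0)=0$ for every estimate signal within $M$ of the state.

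*Proof.* *First, we give the constructions.* For (a), use an $(\epsilon/2,\eta)$-TC observer started at $0$, and
$$u=-(1+\eta)\,\hat x_k/\max(\|\hat x_k\|,\epsilon/2).$$
By (3), $\|\hat x_k\|$ cannot increase when it is at least $\epsilon/2$. So this input enforces the barrier $\epsilon^2/4-\|\hat x_k\|^2$, and Proposition 1 applies.

For (b) and (c), let $M=\epsilon\sqrt\eta/4$. By Lemma 3, $\|z-x\|\le M$ is achievable when $\bar v\le M^k/C$. Take
$$h=\epsilon^2-\|x_k\|^2,\qquad u=-(1+\eta)z_k/\max(\|z_k\|,\epsilon/4).$$
If $\|x_k\|\ge\epsilon/2$, then $\|z_k\|\ge\epsilon/4$, and the angle between $x_k$ and $z_k$ has cosine at least $\sqrt{1-\eta/4}\ge1/(1+\eta)$. Hence $\dot h\ge0$. If $\|x_k\|<\epsilon/2$, then $\dot h\ge-3\epsilon\ge-4h/\epsilon$. Thus (2) holds at every point of $\mathcal C$ within $M$ of $z$, and the controller is safe.

*Second, we prove the limits in (a) and (c).* For (a), apply Lemma 5(b) with $\zeta=0$.

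For (c), put $\tau=\bar v^{1/k}$. Take a run on $[0,\tau]$ with $u=d=v=0$, ending at any chosen state $\bar x$. Any other disturbance changes $x_1$ by at most $\tau^k=\bar v$ on this interval, so the noise can hide it. By controllability and time scaling, the resulting endpoints include the box
$$\bar x+\mathcal Q,\qquad\mathcal Q=\prod_{j=1}^k\big[-\tau^{k-j+1}/C,\ \tau^{k-j+1}/C\big]^2.$$
Therefore, for any BE observer, every translate of $\mathcal Q$ lies in some set that the observer can report. In particular $M\ge\tau/C$. The last statement of Lemma 5 gives $M\le C\epsilon\sqrt\eta$, which proves (c).

*Finally, we prove the limit in (b).* Here the error sets may retain accurate position information and $h$ may depend on all coordinates, so the preceding argument does not apply. We use the fact that the drift $f=(x_2,\dots,x_k,0)$ is divergence free. On average, it cannot help to keep $\mathcal C$ invariant.

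Since $\mathcal C$ may be unbounded, we introduce a weight. Put $b=\eta/(4k)$ and
$$W=1+\sum_{j<k}b^{k-j}\|x_j\|.$$
On $\mathcal C$ we have $|L_fW|\le bW$, and $W^{-2k}$ is integrable. Let $\mu=(W^{-2k}-\mu_0)_+$, with $\mu_0>0$ so small that $\int_{\mathcal C}W^{-2k}\le2\int_{\mathcal C}\mu$. Then $\mu$ is Lipschitz, independent of $x_k$, and has compact support within $\mathcal C$. Moreover
$$\Big|\int_{\mathcal C}L_f\mu\Big|\le2kb\int_{\mathcal C}W^{-2k}\le\eta\int_{\mathcal C}\mu.\tag{16}$$

Let $N$ be the outward unit normal of $\partial\mathcal C$ and $N_k$ its last block. Where $N_k\ne0$, put
$$\mathbf n=N_k/\|N_k\|,\qquad\delta=-\langle N,f\rangle/\|N_k\|.$$
Let $I=\int_{\partial\mathcal C}\mu\|N_k\|\,dS$. The divergence theorem for the field $(0,\dots,0,\mu x_k)$ gives
$$0<2\int_{\mathcal C}\mu\le\epsilon I.\tag{17}$$
Write $\mathbb E$ for the average with respect to the probability measure $\mu\|N_k\|\,dS/I$.

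Choose a smooth, locally finite partition of unity $\{\varphi_\ell\}$ supported in translates of $\mathcal Q$, with $\sum_\ell\|\nabla_{x_k}\varphi_\ell\|\le C/\tau$. A rescaled product of one-dimensional partitions will do. Each support lies in a set that the observer can report. The design therefore provides $u_\ell\in\mathcal U$ such that
$$\langle N,f\rangle+\langle N_k,u_\ell\rangle+\|N_k\|\le0\quad\text{on }\partial\mathcal C\cap\operatorname{supp}\varphi_\ell.\tag{18}$$
In particular, $\langle N,f\rangle\le0$ where $N_k=0$. The divergence theorem for $\mu f$, with (16) and (17), now yields
$$\mathbb E\,\delta\le-\frac1I\int_{\partial\mathcal C}\mu\langle N,f\rangle\,dS=-\frac1I\int_{\mathcal C}L_f\mu\le\frac\eta2.$$

Where $N_k\neq0$, inequality (18) and $\|u_\ell\|\le1+\eta$ give, on $\operatorname{supp}\varphi_\ell$,
$$-\langle\mathbf n,u_\ell\rangle\ge1-\delta,\qquad\|u_\ell+\mathbf n\|^2\le3\eta+2\delta.$$
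Put $\bar u=\sum_\ell\varphi_\ell u_\ell$, and let $D$ be its Jacobian with respect to $x_k$. Since $\sum_\ell\nabla\varphi_\ell=0$, we may write $D=\sum_\ell(u_\ell+\mathbf n)(\nabla_{x_k}\varphi_\ell)^T$ at these boundary points. By Jensen's inequality,
$$\mathbb E\langle\mathbf n,-\bar u\rangle\ge\tfrac12,\qquad\mathbb E\|D\|\le C\sqrt\eta/\tau.\tag{19}$$

Let $J$ be rotation by a right angle, and let $\Phi=\langle x_k,J\bar u\rangle$. The field $(0,\dots,0,\mu J\nabla_{x_k}\Phi)$ is divergence free, so $\mathbb E\langle\mathbf n,J\nabla_{x_k}\Phi\rangle=0$. But
$$J\nabla_{x_k}\Phi=-\bar u+J(JD)^Tx_k,$$
and $\|x_k\|\le\epsilon$ on $\partial\mathcal C$. Hence $\mathbb E\langle\mathbf n,-\bar u\rangle\le\epsilon\,\mathbb E\|D\|$. With (19), this gives $\bar v^{1/k}=\tau\le C\epsilon\sqrt\eta$. ∎

*Remark 3.* On this family, the comparison is decided by the spare authority $\eta$ and the order $k$. The best designs of the two types agree up to constants when $k=1$ or $\eta\asymp1$. For $k\ge2$, the advantage of Approach 1 is unbounded as $\eta\to0$. Neither a tighter error set nor a better barrier function removes it.

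## IV. Examples

In these examples $\mathcal U$ is compact, $\mathcal D$ is a Euclidean ball, and the initial state is known to within $\bar v$. The *separation margin* is the infimum of $\epsilon$ for which an $(\epsilon,\epsilon)$-TC observer exists. Theorems 2 and 3 give its order as $\bar v\to0$.

*1) Double Integrator:* The plant $\dot x_1=x_2$, $\dot x_2=u+d$, $y=x_1+v$ with scalar states has one chain of length two. Its separation margin has order $\bar v^{1/2}$, the same as the best estimation error.

*2) Planar Quadrotor:* The model in [1] measures position and pitch, and its disturbance acts on the two linear accelerations. The pitch and its rate form the block $x^0$, made Hurwitz by output injection. The translational states form two chains of length two, with $G=I_2$. The best estimation error again has order $\bar v^{1/2}$, but the separation margin has order $\bar v^{2/5}$. Applying Theorem 1(a) to the most accurate observer gives only $\bar v^{1/3}$.

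*3) Linear Plants:* Let $\dot x=Ax+Bu+B_dd$ and $y=Hx+v$. Suppose the plant is strongly detectable, meaning that
$$\begin{bmatrix}sI-A&-B_d\\H&0\end{bmatrix}$$
has full column rank for $\operatorname{Re}s\ge0$. The special coordinate basis [15] splits such a plant into three parts: a Hurwitz block carrying the invariant zeros, an observable block, and chains as in (8) with invertible $G$. The chain lengths are the orders of the infinite zeros from $d$ to $y$. The first two blocks are driven only by outputs and by $u$, so after output injection they form $x^0$.

The changes of coordinates affect only constants. If $k$ is the highest order of an infinite zero, the separation margin thus has order $\bar v^{1/k}$ when that order occurs once, and $\bar v^{2/(2k+1)}$ when it is repeated.

## V. Conclusion

An estimate that is nearly a trajectory of the plant lets every state-feedback controller with matching margins be used unchanged. For Lipschitz normal-form plants with a full-rank gain and a Euclidean disturbance bound, we have determined, up to constants and for small errors, the noise level at which such estimates exist. On planar integrator chains the resulting design is order-optimal among all controllers, while common-input designs lose a factor $\eta^{(k-1)/2}$.

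The converse for arbitrary controllers is proved only for that family, and a particular safety task on another plant may tolerate more noise. The constants are not optimized. Safety during the transient from a large initial estimation error is not addressed.
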